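# On integral solutions of the matrix equation $XA_0=A_1$ with a prescribed characteristic polynomial or similarity class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $XA_0=A_1$, and more generally the matrices $A+BF$, over a Dedekind domain $R$. Suppose that the pair $(A,B)$ is reachable over the fraction field and $\operatorname{rank}B\ge2$. If $R$ is the ring of integers of a number field, a monic polynomial is the characteristic polynomial of some $A+BF$ if and only if there are solutions over all completions of $R$ which satisfy one explicit reciprocity law. Over $\mathbb Z$ this gives a criterion for arbitrary data. If $C$ has no multiple eigenvalues and $e$ is a unit, the system $(A+BF)P=PC$, $\det P=e$ obeys the local-global principle. This holds over every Dedekind domain when $\operatorname{rank}B\ge3$, and under a norm condition, satisfied for finite residue fields, when $\operatorname{rank}B=2$. We also describe the polynomials assignable to all reachable pairs over $R$. It follows that $k[y]$ has the coefficient assignment property if and only if the field $k$ is algebraically closed.

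**Keywords:** linear matrix equation, characteristic polynomial, integral similarity, coefficient assignment, local-global principle.

## Introduction

Throughout, $R$ is a Dedekind domain which is not a field, and $K$ is its fraction field. A *prime* is a nonzero prime ideal $\mathfrak p$, and $R_{\mathfrak p}$, $K_{\mathfrak p}$ are the completions. For an $n\times n$ matrix $X$ and a column $w$ put
$$\mathcal K(X,w)=[\,w\ \ Xw\ \cdots\ X^{n-1}w\,],\qquad \kappa(X,w)=\det\mathcal K(X,w).$$
Over a field, $w$ is *cyclic* if $\kappa(X,w)\ne0$, and $X$ is *nonderogatory* if it has a cyclic vector. A pair $(A,B)$ of matrices of sizes $n\times n$ and $n\times m$ is *reachable* over a ring if the columns of $B,AB,\dots,A^{n-1}B$ generate the module of all columns. Replacing $A$ by $A+BF$ does not affect this property.

Consider the equation
$$XA_0=A_1,\qquad A_0,A_1\in M_{n,s}(R),\tag{1}$$
and suppose that it has a solution $X_0$. Put $A=X_0^T$, and let the columns of $B$ generate $\ker A_0^T$. The transposes of the solutions of (1), over $R$ and over every $R_{\mathfrak p}$, are then the matrices $A+BF$. Here $\operatorname{rank}B=n-\operatorname{rank}A_0$. By the Hautus test, $(A,B)$ is reachable over $K$ exactly when the minors of order $\operatorname{rank}A_0$ of $A_0\lambda-A_1$ are coprime in $K[\lambda]$. We allow an arbitrary $B$, which amounts to allowing congruence conditions on the free part of $X$. A monic polynomial $\chi$ is *assignable* if it is the characteristic polynomial of some $A+BF$.

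Prokip [1] asked for conditions under which (1) has a solution with a given characteristic polynomial. Over a field, for $\operatorname{rank}A_0=n-1$ and coprime minors, he showed that each monic polynomial of degree $n$ belongs to exactly one solution. For arbitrary rank over a field, the problem is solved by theorems of Wonham [2] and Wimmer [3], and Zaballa [4] found the possible similarity classes.

Over rings the known results mostly concern all reachable pairs at once. Over a principal ideal domain one can assign every product of linear factors, but over $\mathbb Z$ and $\mathbb R[y]$ other polynomials can fail already for $n=2$; see [5], [6], [7]. A ring has the *coefficient assignment property* if every monic polynomial of the right degree is assignable to every reachable pair. Brewer, Klingler and Schmale [8] proved this property for $k[y]$ with $k$ algebraically closed. Which other fields have it is the question of [9], and to our knowledge only partial answers were known. We know of no earlier criterion over $\mathbb Z$ for a given pair of arbitrary order and a given polynomial.

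Theorem 2 gives such a criterion over every ring of integers, for pairs reachable over $K$ with $\operatorname{rank}B\geq2$. Over $\mathbb Z$ all other pairs are either reduced to these or treated directly. The only obstruction beyond local solvability is a product of Artin symbols of the determinants $\kappa$. Theorem 1 treats the finer problem of prescribing the similarity class over $R$, for matrices without multiple eigenvalues. Theorem 3 describes the polynomials assignable to all reachable pairs, and Corollary 3 answers the question of [9].

Several tools are borrowed. The chains of Section 1 come from Hautus's proof of Heymann's lemma [10]. Lemma 1 is the Dedekind form of strong approximation for an affine space with a subset of codimension two removed [11], [12]. The obstruction in Theorem 2 is of the Brauer–Manin type studied for homogeneous spaces in [13]. The main step here is Lemma 6. It replaces the nonlinear conditions on $F$ by one linear equation and one congruence for a norm.

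## 1. Auxiliary results

Let $A\in M_{n,n}(R)$ and $B\in M_{n,m}(R)$, where $n\ge2$. Let $\chi\in R[\lambda]$ be monic of degree $n$.

For a finite nonempty set $S$ of primes, $R_S$ is the ring of elements of $K$ integral outside $S$. By the approximation theorem, $R_S$ is dense in $\prod_{\mathfrak p\in S}K_{\mathfrak p}$. Hence an $R_S$-submodule of $K^N$ with span $V$ is dense in $\prod_{\mathfrak p\in S}V\otimes K_{\mathfrak p}$. The word "close" refers to this topology. A row is *unimodular* if its entries generate the unit ideal.

**Lemma 1.** *Let $f=(f_1,\dots,f_k)$ be a row of polynomials over $R_S$ in $N$ variables. Suppose that its zero set $Z\subset\overline K^{\,N}$ has codimension at least two, and that for each $\mathfrak p\notin S$ it takes a nonzero value on $(R/\mathfrak p)^N$. Then the points $t\in R_S^N$ with $f(t)$ unimodular are dense in $\prod_{\mathfrak p\in S}K_{\mathfrak p}^N$.*

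*Proof.* Let $\Omega$ be a product of cosets of the modules $\mathfrak p^lR_{\mathfrak p}^N$, $\mathfrak p\in S$. The points of $\Omega\cap R_S^N$ with given residues at finitely many further primes contain a coset of $\mathfrak aR^N$ for some ideal $\mathfrak a\ne0$. They are therefore Zariski dense.

Choose $t^0\in\Omega\cap R_S^N$ outside $Z$. Let $T$ be the finite set of primes outside $S$ modulo which $f(t^0)$ vanishes. The lines joining $t^0$ to points of $Z$ lie in a proper subvariety. Choose $t^1\in\Omega\cap R_S^N$ outside it, with $f(t^1)$ nonzero modulo each prime of $T$.

Put $t(\tau)=t^0+\tau(t^1-t^0)$. The polynomials $f_i(t(\tau))$ have no common root in $\overline K$, so their ideal in $R_S[\tau]$ contains a constant $\delta\neq0$. Take $\tau\in R$ congruent to $1$ at the primes of $T$, and to $0$ at the other primes outside $S$ which divide $\delta$. Then $t(\tau)\in\Omega$ and $f(t(\tau))$ is unimodular. ∎

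Columns $u_1,u_2,\dots$ of height $m$ define a *chain*
$$x_0=0,\qquad x_k=Ax_{k-1}+Bu_k.$$
Its first $n-1$ terms define a row $\xi$ and a scalar $\alpha$ by
$$\xi v=\det[x_1\ \cdots\ x_{n-1}\ v],\qquad \alpha=\xi Ax_{n-1}.$$
Thus
$$c:=\det[x_1\ \cdots\ x_n]=\alpha+\xi Bu_n.\tag{2}$$

**Lemma 2.** *Let $(A,B)$ be a reachable pair over a field, and let $r=\operatorname{rank}B$.*

(a) *Some chain has $\xi\ne0$. If $r\ge2$, some chain has $\xi B\ne0$.*

(b) *If $\xi\ne0$, then $\alpha$ and $\xi B$ are not both zero.*

(c) *If $r\ge2$, the set $\{\xi=0\}$ has codimension at least two in the space of $(u_1,\dots,u_{n-1})$. If $r\ge3$, so has the set $\{\xi B=0\}$.*

*Proof.* (a) Replacing $A$ by $A+BF$ does not change which sequences $(x_k)$ are chains. So we may use Brunovský's normal form [14]. A basis $e_1,\dots,e_n$ is divided into $r$ consecutive blocks. The matrix $A$ sends each vector to the next one in its block, and the last one to zero. The first vectors of the blocks span $\operatorname{im}B$.

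Then $e_1,\dots,e_{n-1}$ is a chain with $\xi\neq0$. If $r\ge2$ and the last block begins with $e_{\nu+1}$, then
$$e_1,\ \dots,\ e_{\nu-1},\ \ e_\nu+e_{\nu+1},\ \ e_{\nu+2},\ \dots,\ e_n$$
is a linearly independent chain whose span does not contain $e_{\nu+1}\in\operatorname{im}B$.

(b) Otherwise the hyperplane spanned by $x_1,\dots,x_{n-1}$ contains $\operatorname{im}B$ and is invariant under $A$.

(c) We work over the algebraic closure and put $N=m(n-1)$. Let $I$ be the variety of pairs $([\varphi],u)$, where $\varphi$ is a nonzero row and $\varphi x_1=\dots=\varphi x_{n-1}=0$. Let $I_j$ be the part on which $j$ is the least integer with $\varphi A^jB\ne0$. Since $\varphi x_k=\sum_{i\le k}\varphi A^{k-i}Bu_i$, such a row $\varphi$ imposes exactly $n-1-j$ independent conditions on $u$.

In particular, $I_0$ is a vector bundle over an open subset of $\mathbb P^{n-1}$, and it is irreducible of dimension $N$. For $j\ge1$ the row $\varphi$ annihilates the columns of $B,\dots,A^{j-1}B$. By reachability these span a space of dimension at least $r+j-1$. Hence
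$$\dim I_j\le(n-r-j)+N-(n-1-j)=N-r+1.$$

By (a), the preimage of $\{\xi=0\}$ in $I$ does not contain $I_0$. So for $r\ge2$ it has dimension at most $N-1$. Its fibres have positive dimension, which gives the first assertion. The set $\{\xi\ne0,\ \xi B=0\}$ lies in the projection of $\bigcup_{j\ge1}I_j$, which gives the second. ∎

Let $u=(u_1,\dots,u_{n+1})$ be given over a field, with $c\ne0$. Define $F_0$ by $F_0x_k=u_{k+1}$ for $1\le k\le n$, and put $Y=A+BF_0$. Then $Yx_k=x_{k+1}$, so $x_1$ is cyclic for $Y$. There is therefore a unique row $g$ for which $Y+x_1g$ has characteristic polynomial $\chi$. Put
$$F(u)=F_0+u_1g,\qquad X=A+BF(u)=Y+x_1g.$$
The function $F(u)$ is rational, and it is regular where $c\ne0$. The vector $X^{k-1}x_1$ is $x_k$ plus a combination of earlier terms, so $\kappa(X,x_1)=c$.

Conversely, let $A+BF$ have characteristic polynomial $\chi$ and a cyclic vector $Bu_1$. Then the choice $u_{k+1}=Fx_k$ gives $F(u)=F$.

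**Lemma 3.** *Let $\Lambda\supset R$ be an integral domain, and let $u_1,\dots,u_n\in\Lambda^m$. Suppose that $c\ne0$, that the rows $\xi$ and $(c,\xi B)$ are unimodular, and that $\chi(\rho)\in c\Lambda$ for some $\rho\in\Lambda$. Then for all $u_{n+1}$ in a certain coset of $c^2\Lambda^m$, the matrix $F(u)$ has entries in $\Lambda$ and*
$$c\Lambda^n+(X-\rho I)\Lambda^n\subset\Lambda[X]x_1.$$

*Proof.* Take $v\in\Lambda^n$ with $\xi v=1$. Then $x_1,\dots,x_{n-1},v$ is a basis of $\Lambda^n$, and the last coordinate of $x_n$ is $c$. Define $F_0$ by $F_0x_k=u_{k+1}$ for $k<n$ and $F_0v=t$, where
$$\xi(Av+Bt)\equiv\rho\pmod c.$$
Such a $t$ exists because $(c,\xi B)$ is unimodular. It may be changed by any element of $c\Lambda^m$, so $u_{n+1}=F_0x_n$ runs through a coset of $c^2\Lambda^m$.

In our basis $Y=A+BF_0$ is upper Hessenberg with subdiagonal $1,\dots,1,c$. Its last row is congruent to $(0,\dots,0,\rho)$ modulo $c$. Write $g=(g_1,\dots,g_n)$ in this basis. Then
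$$\det(\lambda I-Y-x_1g)=\det(\lambda I-Y)-\sum_{j=1}^n g_jP_j,$$
where the $P_j$ are the coordinates of $\operatorname{adj}(\lambda I-Y)x_1$. Here $P_n=c$. For $j<n$, the polynomial $P_j$ is the lower right principal minor of $\lambda I-Y$ of order $n-j$, so it is monic of degree $n-j$.

All the $P_j$, and also $\det(\lambda I-Y)-\chi$, vanish at $\rho$ modulo $c$. Subtracting suitable $\Lambda$-multiples of $P_1,\dots,P_{n-1}$ from $\det(\lambda I-Y)-\chi$ therefore leaves a constant divisible by $c$. Thus $g$ has entries in $\Lambda$.

Finally, $\Lambda[X]x_1=\sum_{k\le n}\Lambda x_k$ consists of the columns $w$ with $\xi w\in c\Lambda$, and $\xi X\equiv\rho\xi\pmod c$. This gives the inclusion. ∎

We call a prime $\mathfrak p$ *good* if $(A,B)$ is reachable modulo $\mathfrak p$ and $B$ has rank at least two modulo $\mathfrak p$. If the pair is reachable over $K$ and $\operatorname{rank}B\ge2$, all but finitely many primes are good.

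**Lemma 4.** *Let $\mathfrak p$ be good and $c\in R_{\mathfrak p}^\times$. There are $F$ over $R_{\mathfrak p}$ and $b\in BR_{\mathfrak p}^m$ such that $X=A+BF$ has characteristic polynomial $\chi$ and $\kappa(X,b)=c$.*

*Proof.* By Lemma 2(a) there is a chain over $R_{\mathfrak p}$ with $\xi B$ unimodular. Solve (2) for $u_n$ and apply Lemma 3 with $\rho=0$. ∎

**Lemma 5.** *Let $(A,B)$ be reachable over $K$, and let $X=A+BF$ over $K_{\mathfrak p}$ have characteristic polynomial $\chi$.*

(a) *There are matrices $F'$ arbitrarily close to $F$ such that $A+BF'$ is nonderogatory with characteristic polynomial $\chi$.*

(b) *If $X$ is nonderogatory, then $BK_{\mathfrak p}^m$ contains a cyclic vector.*

*Proof.* (a) In a suitable basis $X$ is a direct sum of upper Hessenberg companion matrices. Insert $\varepsilon\ne0$ in the subdiagonal positions between the blocks. The resulting matrices $X_\varepsilon$ are nonderogatory, have characteristic polynomial $\chi$, and tend to $X$ as $\varepsilon\to0$.

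The differential of the map $(Q,F')\mapsto Q(A+BF')Q^{-1}$ at $(I,F)$ is surjective. Indeed, a matrix $Z$ orthogonal to its image under the trace form satisfies $ZX=XZ$ and $ZB=0$, so $Z=0$ by reachability. By the implicit function theorem, for small $\varepsilon$ the matrix $X_\varepsilon$ is similar to $A+BF'$ with $F'$ close to $F$.

(b) The $K_{\mathfrak p}[X]$-module $K_{\mathfrak p}^n$ is isomorphic to $K_{\mathfrak p}[\lambda]/(\chi)$, so it has finitely many maximal submodules. By reachability none of them contains $BK_{\mathfrak p}^m$. Since $K_{\mathfrak p}$ is infinite, their union does not contain it either. ∎

Let $\psi\in R[\lambda]$ be a nonconstant monic divisor of $\chi$ without multiple roots. Put $L=K[\lambda]/(\psi)$ and $L_{\mathfrak p}=L\otimes K_{\mathfrak p}$, and write $\mathrm N$ for the norm. We shall use the following condition on a prime $\mathfrak p$.

> $(\mathrm N_\psi)$ The polynomial $\psi$ has no multiple roots modulo $\mathfrak p$, and the norm from $(R/\mathfrak p)[\lambda]/(\psi)$ to $R/\mathfrak p$ is surjective.

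It holds at all but finitely many primes if the residue fields of $R$ are finite or algebraically closed. The same is true if $R=\mathbb R[y]$ and $\deg\psi$ is odd.

**Lemma 6.** *Let $(A,B)$ be reachable over $K$, and let all primes outside $S$ be good. Suppose that $\operatorname{rank}B\ge3$, or that $\operatorname{rank}B=2$ and $(\mathrm N_\psi)$ holds outside $S$. Put $\Lambda=R_S$ and $\mathcal O=\Lambda[\lambda]/(\psi)$, and let $e\in\Lambda^\times$.*

*For each $\mathfrak p\in S$, let $F_{\mathfrak p}\in M_{m,n}(K_{\mathfrak p})$, $b_{\mathfrak p}\in BK_{\mathfrak p}^m$ and $h_{\mathfrak p}\in L_{\mathfrak p}^\times$ be given. Suppose that $X_{\mathfrak p}=A+BF_{\mathfrak p}$ has characteristic polynomial $\chi$ and that $\kappa(X_{\mathfrak p},b_{\mathfrak p})=e\,\mathrm N(h_{\mathfrak p})$.*

*Then there are $F\in M_{m,n}(\Lambda)$, $b\in B\Lambda^m$ and $h\in\mathcal O$, arbitrarily close to these data, such that $X=A+BF$ has characteristic polynomial $\chi$ and $\kappa(X,b)=e\,\mathrm N(h)$. If $\psi=\chi$, we may also require that $h(X)\Lambda^n\subset\Lambda[X]b$.*

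*Proof.* Choose $u^{\mathfrak p}=(u_1^{\mathfrak p},\dots,u_{n+1}^{\mathfrak p})$ with $Bu_1^{\mathfrak p}=b_{\mathfrak p}$ and $F(u^{\mathfrak p})=F_{\mathfrak p}$. We shall construct $u$ close to the $u^{\mathfrak p}$ and take $F=F(u)$, $b=Bu_1$. Closeness of $F$ then follows by continuity.

*Step 1: the columns $u_1,\dots,u_{n-1}$.* By Lemmas 1 and 2 we can choose them over $\Lambda$, as close as we wish to the given ones, with $\xi$ unimodular and $\xi B\ne0$. If $\operatorname{rank}B\ge3$, we make $\xi B$ itself unimodular. Let $\mathfrak e\ne0$ be the ideal of $\Lambda$ generated by the entries of $\xi B$. By Lemma 2(b), $\alpha$ is prime to $\mathfrak e$.

By (2), the element $\alpha+\xi Bu_n^{\mathfrak p}$ is close to $e\,\mathrm N(h_{\mathfrak p})$. The norm is an open map on $L_{\mathfrak p}^\times$, because the trace is nonzero. So, if the approximation is good enough, there are $h'_{\mathfrak p}$ close to $h_{\mathfrak p}$ with
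$$e\,\mathrm N(h'_{\mathfrak p})=\alpha+\xi Bu_n^{\mathfrak p}\qquad(\mathfrak p\in S).\tag{3}$$
From now on $u_1,\dots,u_{n-1}$ and the $h'_{\mathfrak p}$ are fixed.

*Step 2: the element $h$.* Let $T$ be the set of primes outside $S$ which divide $\mathfrak e$. It is empty if $\operatorname{rank}B\ge3$. For $\mathfrak p\in T$, condition $(\mathrm N_\psi)$ and Hensel's lemma give a unit $h'_{\mathfrak p}$ of $R_{\mathfrak p}[\lambda]/(\psi)$ with $e\,\mathrm N(h'_{\mathfrak p})=\alpha$.

Consider the minors of order $\deg\psi-1$ of multiplication by $h$ on $L$, as polynomials in the coefficients of $h$. Over $\overline K$ they vanish simultaneously only when $h$ vanishes at two roots of $\psi$. This is a set of codimension at least two. At $h=1$ they form a unimodular row. Lemma 1, applied to $S\cup T$, gives $h$ as close as we wish to the $h'_{\mathfrak p}$, $\mathfrak p\in S\cup T$, at which these minors are unimodular outside $S\cup T$.

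With a good enough approximation, $h$ lies in $\mathcal O$ and is a unit at the primes of $T$, and $c=e\,\mathrm N(h)$ satisfies
$$c\ne0,\qquad c\equiv\alpha\pmod{\mathfrak e}.$$
For every $\mathfrak p\notin S$, the algebra $\mathcal O/(h\mathcal O+\mathfrak p\mathcal O)$ has dimension at most one over $R/\mathfrak p$. By Nakayama's lemma the map $\Lambda\to\mathcal O/h\mathcal O$ is surjective. Its kernel is the Fitting ideal $\mathrm N(h)\Lambda=c\Lambda$. Choose $\rho\in\Lambda$ with $\lambda\equiv\rho\pmod{h\mathcal O}$. Then
$$\psi(\rho)\in c\Lambda,\qquad h\in c\,\mathcal O+(\lambda-\rho)\mathcal O.\tag{4}$$

*Step 3: the columns $u_n$ and $u_{n+1}$.* The linear equation $\xi Bu_n=c-\alpha$ is solvable over $\Lambda$, since $c-\alpha\in\mathfrak e$. The row $\xi B\ne0$ was fixed before $h$ was chosen. So by (3), if $h$ is close enough to $h'_{\mathfrak p}$, the equation has a solution over $K_{\mathfrak p}$ close to $u_n^{\mathfrak p}$. Its solutions over $\Lambda$ form a coset of a module spanning $\ker\xi B$, and hence are dense among the local solutions. Choose one that is close to all the $u_n^{\mathfrak p}$.

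Now (2) holds with our $c$, which is prime to $\mathfrak e$. Also $\chi(\rho)\in c\Lambda$, by (4). Lemma 3 applies, and we choose $u_{n+1}$ close to the $u_{n+1}^{\mathfrak p}$ in the dense coset that it provides. The last assertion follows from (4) and the inclusion in Lemma 3. ∎

## 2. Main results

**Theorem 1.** *Let $(A,B)$ be a pair over $R$ which is reachable over $K$. Let the characteristic polynomial $\chi$ of $C\in M_{n,n}(R)$ have no multiple roots, and let $e\in R^\times$. Suppose that $\operatorname{rank}B\ge3$, or that $\operatorname{rank}B=2$ and $(\mathrm N_\chi)$ holds at all but finitely many primes. Then the system*
$$(A+BF)P=PC,\qquad\det P=e\tag{5}$$
*has a solution $(F,P)$ over $R$ if and only if it has one over every $R_{\mathfrak p}$. In that case the solution can be chosen arbitrarily close to given local solutions at finitely many primes.*

*Proof.* Necessity is clear. Let $(F_{\mathfrak p},P_{\mathfrak p})$ be local solutions, and put $X_{\mathfrak p}=A+BF_{\mathfrak p}$. Choose a cyclic vector $w_0\in R^n$ of $C$ and put $\delta=\kappa(C,w_0)$. Take $S$ so large that it contains the given primes, that $\delta$ is a unit in $\Lambda=R_S$, and that the conditions of Lemma 6 on the primes outside $S$ hold for $\psi=\chi$.

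For $\mathfrak p\in S$, the vector $w_{\mathfrak p}=P_{\mathfrak p}w_0$ satisfies $\kappa(X_{\mathfrak p},w_{\mathfrak p})=e\delta$. Lemma 5(b) gives a cyclic vector $b_{\mathfrak p}\in BK_{\mathfrak p}^m$. Write $b_{\mathfrak p}=h_{\mathfrak p}(X_{\mathfrak p})w_{\mathfrak p}$ with $h_{\mathfrak p}\in L_{\mathfrak p}^\times$. Then $\kappa(X_{\mathfrak p},b_{\mathfrak p})=e\delta\,\mathrm N(h_{\mathfrak p})$.

Apply Lemma 6 with $e\delta$ in place of $e$, and put $w=h(X)^{-1}b$. We have $\kappa(X,w)=e\delta\in\Lambda^\times$ and $\Lambda^n\subset\Lambda[X]w$. Hence $\mathcal K(X,w)\in GL_n(\Lambda)$. The matrix
$$P=\mathcal K(X,w)\,\mathcal K(C,w_0)^{-1}$$
has entries in $\Lambda$ and satisfies (5). At each $\mathfrak p\in S$ the pair $(F,P)$ is close to $(F_{\mathfrak p},P_{\mathfrak p})$, so it is integral there too. ∎

Now let $R$ be the ring of integers of a number field $K$, and allow $\chi$ to have multiple roots. Let $\psi$ be the product of its distinct monic irreducible factors. Denote by $M$ the largest abelian extension of $K$ which splits completely at the infinite places and embeds over $K$ in $K[\lambda]/(\varphi)$ for every irreducible factor $\varphi$ of $\chi$. Let $(a,M/K)_{\mathfrak p}$ be the local Artin symbol. For a nonderogatory matrix $X$ over $K_{\mathfrak p}$ with characteristic polynomial $\chi$, the invariant we need is
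$$\iota_{\mathfrak p}(X)=\big(\kappa(X,w),M/K\big)_{\mathfrak p}\in\operatorname{Gal}(M/K),\qquad w\text{ any cyclic vector}.\tag{6}$$

We give a definition which also covers derogatory matrices. Write $M=K(\theta)$, where $\theta$ is integral with minimal polynomial $f$. The separable polynomial $f$ has a root in $K[\lambda]/(\psi)$, and this root lifts to $K[\lambda]/(\chi)$. So we can fix $j\in K[\lambda]$ with $\chi\mid f(j(\lambda))$. Let $C_\chi$ be the companion matrix of $\chi$, and put $J=j(C_\chi)$.

If $X$ has characteristic polynomial $\chi$, then $j(X)$ and $J$ are annihilated by $f$ and have the same characteristic polynomial. Hence $j(X)=QJQ^{-1}$ for some $Q\in GL_n(K_{\mathfrak p})$. Put
$$\iota_{\mathfrak p}(X)=(\det Q,M/K)_{\mathfrak p}.$$
This invariant has the following properties.

* It is well defined. The centralizer of $J$ is a general linear group over $M\otimes K_{\mathfrak p}$, so the determinants of its elements are norms.
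* It agrees with (6), since one may take $Q=\mathcal K(X,w)$.
* It is locally constant. Let $w_1,w_2,\dots$ be a basis of $K^n$ over $K[J]\cong M$. For $X'$ near $X$ with the same characteristic polynomial, the rule $Q'J^iw_l=j(X')^iQw_l$ defines a conjugating matrix $Q'$ near $Q$.
* It equals $1$ if $X$ and $j$ are integral at $\mathfrak p$ and $f$ has no multiple roots modulo $\mathfrak p$. In this case $R_{\mathfrak p}[t]/(f)$ is a product of discrete valuation rings, and $R_{\mathfrak p}^n$ is a free module over it under both $j(X)$ and $J$. So $Q$ can be taken in $GL_n(R_{\mathfrak p})$, and $\mathfrak p$ is unramified in $M$.

Let $S_0$ be the set of primes which are not good, or at which $j$ is not integral, or modulo which $f$ or $\psi$ has a multiple root.

**Theorem 2.** *Let $R$ be the ring of integers of a number field $K$. Let $(A,B)$ be a pair over $R$ which is reachable over $K$, with $\operatorname{rank}B\ge2$, and let $\chi\in R[\lambda]$ be any monic polynomial of degree $n$. Then $S_0$ is finite, and $\chi$ is assignable over $R$ if and only if there are matrices $F_{\mathfrak p}$ over $R_{\mathfrak p}$, $\mathfrak p\in S_0$, such that*
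$$\det(\lambda I-A-BF_{\mathfrak p})=\chi\quad(\mathfrak p\in S_0),\qquad\prod_{\mathfrak p\in S_0}\iota_{\mathfrak p}(A+BF_{\mathfrak p})=1.$$

*Proof.* The finiteness of $S_0$ is clear.

*Necessity.* For a solution $X$ over $R$ we can take $Q\in GL_n(K)$. By Artin reciprocity, the product of the symbols of $\det Q$ over all places is $1$. The symbols at the infinite places and at the primes outside $S_0$ are trivial.

*Sufficiency.* By Lemma 5 and the local constancy of $\iota_{\mathfrak p}$, we may assume that for $\mathfrak p\in S_0$ the matrix $X_{\mathfrak p}=A+BF_{\mathfrak p}$ has a cyclic vector $b_{\mathfrak p}\in BK_{\mathfrak p}^m$. For $\mathfrak p\notin S_0$, use Lemma 4 to choose $F_{\mathfrak p}$ and $b_{\mathfrak p}$ with $\kappa(X_{\mathfrak p},b_{\mathfrak p})=1$. Consider the idele with components $\kappa(X_{\mathfrak p},b_{\mathfrak p})$ at the primes and $1$ at infinity. By (6) its Artin symbol in $\operatorname{Gal}(M/K)$ is trivial.

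We use the norm limitation theorem [15]. It says that, for a finite extension $L'/K$, the group $K^\times\mathrm N(\mathbb A_{L'}^\times)$ is the kernel of the Artin map of the largest abelian subextension of $L'$. Apply it to the factors of $L=K[\lambda]/(\psi)$. Products of open subgroups correspond to intersections of class fields. So the kernel of the Artin map of $M$ is $K^\times K_\infty^\times\mathrm N(\mathbb A_L^\times)$, where $K_\infty^\times$ denotes the ideles supported at infinity.

Hence there are $e\in K^\times$ and $h_{\mathfrak p}\in L_{\mathfrak p}^\times$ such that
$$\kappa(X_{\mathfrak p},b_{\mathfrak p})=e\,\mathrm N(h_{\mathfrak p})\qquad\text{for all }\mathfrak p.$$
Choose a finite nonempty set $S\supset S_0$ with $e\in R_S^\times$. The residue fields are finite, so $(\mathrm N_\psi)$ holds outside $S$. Lemma 6 gives $F$ over $R_S$ such that $A+BF$ has characteristic polynomial $\chi$. It is close to $F_{\mathfrak p}$ for $\mathfrak p\in S$, so its entries lie in $R$. ∎

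**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that $M=K$. Then $\chi$ is assignable over $R$ if and only if it is assignable over every $R_{\mathfrak p}$. This applies when $\chi$ has a root in $K$, and when it has an irreducible factor of degree $k\ge3$ with Galois group $S_k$.*

*Proof.* The product condition is empty when $M=K$. In the two cases named, one of the fields $K[\lambda]/(\varphi)$ has no nontrivial abelian subextension. ∎

**Remark.** Over $\mathbb Z$ the hypotheses on the pair cause no loss of generality. Let $E$ be the intersection of $\mathbb Z^n$ with the rational span of the columns of $B,AB,A^2B,\dots$. It is a direct summand, invariant under every $A+BF$. The characteristic polynomial $\chi_0$ of $A+BF$ on $\mathbb Z^n/E$ does not depend on $F$. So we need $\chi_0\mid\chi$, and the problem over $\mathbb Z$ and over each $\mathbb Z_p$ becomes that of assigning $\chi/\chi_0$ on $E$, where the pair is reachable over $\mathbb Q$. If $\operatorname{rank}B\le1$, the restriction of $A+BF$ to $E$ is determined by $\chi$, so the question is purely local. If $\operatorname{rank}B\geq2$, Theorem 2 applies.

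For equation (1) we obtain the following integral counterpart of the theorem of [1].

**Corollary 2.** *Let $A_0,A_1\in M_{n,s}(R)$, where $s\le n-2$. Suppose that the minors of order $s$ of $A_0$ generate $R$, and that those of $A_0\lambda-A_1$ generate $R[\lambda]$.*

(a) *If $R$ is the ring of integers of a number field, every monic polynomial of degree $n$ over $R$ is the characteristic polynomial of a solution of (1).*

(b) *Let $C\in M_{n,n}(R)$ have no multiple eigenvalues and be nonderogatory modulo every prime. If $s\le n-3$, or if the residue fields of $R$ are finite, then (1) has a solution similar to $C$ over $R$.*

*Proof.* The matrix $A_0$ has a left inverse. So (1) is solvable, and $B$ has rank $n-s$ modulo every prime. By the Hautus test the pair is reachable modulo every prime. Thus all primes are good.

For (a), take the local solutions of Lemma 4 with $c=1$ and apply Theorem 2. For (b), choose at each $\mathfrak p$ a vector $w_0\in R_{\mathfrak p}^n$ for which $c=\kappa(C^T,w_0)$ is a unit, and apply Lemma 4 with this $c$. Then $P=\mathcal K(X,b)\mathcal K(C^T,w_0)^{-1}$ gives a local solution of (5) for $C^T$ and $e=1$. Theorem 1 completes the proof. ∎

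In the Latimer–MacDuffee correspondence [16], invertible ideals of $\mathbb Z[\lambda]/(\chi)$ give matrices which are nonderogatory modulo every prime. So, for irreducible $\chi$ and under the hypotheses of Corollary 2 over $\mathbb Z$, every invertible ideal class occurs among the solutions of (1). With only one free column, the solution is unique.

We now return to an arbitrary Dedekind domain and consider all reachable pairs at once.

**Theorem 3.** *For a monic polynomial $\chi\in R[\lambda]$ of degree $n\ge2$, the following conditions are equivalent.*

(i) *The polynomial $\chi$ is assignable to every pair of order $n$ which is reachable over $R$.*

(ii) *Every invertible residue class modulo every nonzero ideal of $R$ contains a divisor of some value $\chi(\rho)$, $\rho\in R$.*

*Proof.* Assume (ii). If $\operatorname{rank}B=1$, there is exactly one matrix $X=A+BF$ with characteristic polynomial $\chi$ over $K$, and likewise over $K_{\mathfrak p}$. The module $BR_{\mathfrak p}^m$ is generated by one vector $b$, and $\kappa(A,b)$ is a unit. So the columns of $X-A$ lie in $BR_{\mathfrak p}^m$ for every $\mathfrak p$, and hence in $BR^m$.

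Let $\operatorname{rank}B\ge2$. Fix a prime $\mathfrak p_0$. The points $(u_1,\dots,u_{n-1})$ over $R_{\mathfrak p_0}$ with $\xi\not\equiv0\pmod{\mathfrak p_0}$ and $\xi B\ne0$ form a nonempty open set. Lemmas 1 and 2, with $S=\{\mathfrak p_0\}$, give a chain over $R$ with $\xi$ unimodular and $\xi B\neq0$. Let $\mathfrak e$ be the ideal generated by the entries of $\xi B$. By Lemma 2(b), $\alpha$ is prime to $\mathfrak e$. By (ii), some $c\equiv\alpha\pmod{\mathfrak e}$ divides a value of $\chi$. We may assume $c\ne0$, taking $c=1$ if $\mathfrak e=R$. Solve (2) for $u_n$ and apply Lemma 3.

Conversely, assume (i), and let $a$ be prime to an ideal $\mathfrak d\ne0$. Choose $B$ with image $Re_1+\mathfrak de_n$, and put
$$Ae_i=e_{i+1}\ \ (i\le n-2),\qquad Ae_{n-1}=ae_n,\qquad Ae_n=0.$$
This pair is reachable. Let $X=A+BF$ have characteristic polynomial $\chi$, and put $c=\kappa(X,e_1)$. Modulo $\mathfrak d$, the matrices $X$ and $A$ differ only in the first row, so $c\equiv a\pmod{\mathfrak d}$.

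The rows $2,\dots,n-1$ of $X$ are those of $A$. Therefore $e_1,Xe_1,\dots,X^{n-2}e_1,e_n$ is a basis of $R^n$ with determinant $1$. It follows that $R^n/R[X]e_1\cong R/cR$. On this module $X$ acts as some scalar $\rho$, and $\chi(\rho)\in cR$ by the Cayley–Hamilton theorem. ∎

**Corollary 3.** (a) *A monic polynomial $\chi(y,\lambda)$ of degree $n\ge2$ over $\mathbb R[y]$ is assignable to every reachable pair of order $n$ if and only if $\chi(y_0,\lambda)$ has a real root for each $y_0\in\mathbb R$. In particular, this always holds for odd $n$.*

(b) *For a field $k$, the ring $k[y]$ has the coefficient assignment property if and only if $k$ is algebraically closed.*

*Proof.* Let $k$ be infinite, and let $a,d\in k[y]$ be coprime, with $d\ne0$. For generic $t_0,t_1\in k$, the polynomial $c=a+d(t_0+t_1y)$ has no multiple roots. Indeed, a multiple root at a given point requires $d\ne0$ there, and then imposes two independent linear conditions on $(t_0,t_1)$. If $\chi$ has a root in each residue field, it has one modulo $c$. This proves sufficiency in (a), and recovers the result of [8] in (b).

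If the condition in (a) fails at one point, it fails on an interval. Prescribe opposite signs for $c$ at two points of that interval. Then $c$ has a zero between them, so it divides no value of $\chi$. This proves (a).

Now suppose that (ii) holds over $k[y]$ for every $\chi$. We use two formulas, valid for an element $\theta$ of a field $k'\supset k$ with $c(0)c(\theta)\ne0$. For the norm and trace from $k'[y]/(c)$ to $k'$,
$$\mathrm N\Big(\frac{y-\theta}{y}\Big)=\frac{c(\theta)}{c(0)},\qquad\operatorname{Tr}\Big(\frac1{y-\theta}\Big)=-\frac{c'(\theta)}{c(\theta)}.\tag{7}$$

If $\operatorname{char}k=p>0$, take $\chi=\lambda^p-y$. Modulo a divisor $c$ of one of its values, both $y$ and $y-1$ are $p$-th powers. By (7), $c(1)/c(0)$ is a $p$-th power in $k$. By (ii) this ratio can be any element of $k^\times$, so $k$ is perfect.

Suppose that $k$ is not algebraically closed. Take a nontrivial finite Galois extension and a prime $\ell$ dividing its degree. Adjoin the $\ell$-th roots of unity, and pass to the fixed field of a subgroup of order $\ell$. We obtain a finite separable extension $k'=k(\theta)$, $\theta\neq0$, which contains these roots of unity and has a cyclic extension of degree $\ell$. By Kummer theory or Artin–Schreier theory, some $\gamma\in k'^\times$ is not of the form $t^\ell$ (if $\ell\ne\operatorname{char}k$) or $t^\ell-t$ (if $\ell=\operatorname{char}k$).

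In these two cases consider, respectively, the equation
$$t^\ell=\frac{y-\theta}{y}\qquad\text{or}\qquad t^\ell-t=\frac1{y-\theta}.$$
Let $f$ be the minimal polynomial of $\theta$. Written in a basis of $k'$ over $k$, the equation defines a finite étale scheme over $k[y,1/(yf)]$, by restriction of scalars. Its algebra over $k(y)$ is generated by one element. So for some nonzero multiple $d$ of $yf^2$, its coordinate ring over $k[y,1/d]$ is $k[y,1/d][\lambda]/(\chi)$, with $\chi$ monic over $k[y]$.

If $c$ is prime to $d$ and divides a value of $\chi$, the equation therefore has a solution $t$ in $k'[y]/(c)$. Take its norm or its trace. By (7), $c(\theta)/c(0)$ is an $\ell$-th power in $k'$ in the first case. In the second case, $-c'(\theta)/c(\theta)$ has the form $\tau^\ell-\tau$ with $\tau\in k'$. But $f$ is separable, so we can prescribe an invertible class of $c$ modulo $d$ for which the quantity in question equals $\gamma$. This contradicts (ii). ∎

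## 3. Examples

**Example 1.** The reciprocity condition of Theorem 2 cannot be omitted. Over $\mathbb Z$ take the reachable pair
$$A=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&5\end{bmatrix},$$
and $\chi=\lambda^2-\lambda-1$, so that $M=\mathbb Q(\sqrt5)$. The matrices $A+BF$ are those whose second row is congruent to $(2,0)$ modulo $5$.

For $p\ne5$, the companion matrix $C_\chi$ is a solution over $\mathbb Z_p$, and $\iota_p=1$ on all solutions. Over $\mathbb Z_5$ there is the solution $\left[\begin{smallmatrix}1&1/2\\2&0\end{smallmatrix}\right]$. Every solution over $\mathbb Z_5$ has $\kappa(X,e_1)\equiv2\pmod5$, so $\iota_5=-1$. Hence there is no solution over $\mathbb Z$.

The local solutions displayed are all similar to $C_\chi$ over $\mathbb Z_p$. So the condition on $\det P$ in Theorem 1 is also needed. For $\chi=\lambda^2+1$ we have $M=\mathbb Q$, and the same pair has the solution $\left[\begin{smallmatrix}-5&-13\\2&5\end{smallmatrix}\right]$.

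This example uses congruence conditions. We have not determined whether the reciprocity condition can fail over $\mathbb Z$ for a locally solvable equation (1) without them.

**Example 2.** In rank two, the norm condition of Theorem 1 cannot be omitted. Let $R=\mathbb R[y]$, $a=2y^2-1$ and $d=y^3-y$, and put
$$A_0=\begin{bmatrix}1&0\\0&1\\0&0\\0&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&a\\0&0\\1&0\\0&d\end{bmatrix}.$$
The minors of $A_0\lambda-A_1$ include $-a$ and $d$, which are coprime, so all primes are good. By Lemma 4, system (5) is solvable at every prime when $e=1$ and $C$ is the companion matrix of $(\lambda^2+1)(\lambda^2+2)$. We show that nevertheless every solution $X$ of (1) has a real eigenvalue for some $y\in[-1,1]$.

Suppose not, and let $(z_1,z_2,z_3,z_4)^T$ be the third column of $X$. Where $d=0$ we have $z_4\ne0$, since otherwise the span of $e_1,e_2,e_3$ is invariant. Having no real eigenvalue on $[-1,1]$ is an open condition. So, adding a small constant to $z_2$, we may assume that $z_2$ and $z_4$ have no common zero there. Put
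$$D=az_4^3+d\,(d^2z_2^2+dz_2z_3z_4-z_1z_4^2).$$

Where $z_4=0$, we have $D=d^3z_2^2\ne0$. If $z_4\ne0$ and $D=0$, then $\mu=-dz_2/z_4$ is a real eigenvalue, with eigenvector $((\mu-z_3)d,\,-z_4,\,d,\,0)^T$. Hence $D$ has constant sign on $[-1,1]$.

At $y=-1,0,1$ we have $D=az_4^3$, and $a$ takes the values $1,-1,1$. So $z_4$ has a zero in $(-1,0)$ and a zero in $(0,1)$. At these zeros $D$ has the sign of $d$, which is positive on the first interval and negative on the second. This is a contradiction.

## References

1. V. M. Prokip, On solutions of the matrix equation $XA_0=A_1$ with prescribed characteristic polynomials (in Ukrainian), *Proc. Intern. Geom. Center* (2014), no. 4, doi:10.15673/2072-9812.4/2014.41436.
2. W. M. Wonham, On pole assignment in multi-input controllable linear systems, *IEEE Trans. Automat. Control* 12 (1967).
3. H. K. Wimmer, Existenzsätze in der Theorie der Matrizen und lineare Kontrolltheorie, *Monatsh. Math.* 78 (1974).
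4. I. Zaballa, Matrices with prescribed rows and invariant factors, *Linear Algebra Appl.* 87 (1987).
5. R. Bumby, E. D. Sontag, H. J. Sussmann, W. Vasconcelos, Remarks on the pole-shifting problem over rings, *J. Pure Appl. Algebra* 20 (1981).
6. J. Brewer, D. Katz, W. Ullery, Pole assignability in polynomial rings, power series rings, and Prüfer domains, *J. Algebra* 106 (1987).
7. E. Emre, P. P. Khargonekar, Regulation of split linear systems over rings: coefficient-assignment and observers, *IEEE Trans. Automat. Control* 27 (1982).
8. J. Brewer, L. Klingler, W. Schmale, $\mathbb C[y]$ is a CA-ring and coefficient assignment is properly weaker than feedback cyclization over a PID, *J. Pure Appl. Algebra* 97 (1994).
9. J. Brewer, T. Ford, L. Klingler, W. Schmale, When does the ring $K[y]$ have the coefficient assignment property?, *J. Pure Appl. Algebra* 112 (1996).
10. M. L. J. Hautus, A simple proof of Heymann's lemma, *IEEE Trans. Automat. Control* 22 (1977).
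11. Y. Cao, F. Xu, Strong approximation with Brauer–Manin obstruction for toric varieties, *Ann. Inst. Fourier* 68 (2018).
12. D. Wei, Strong approximation for a toric variety, *Acta Math. Sin. (Engl. Ser.)* 37 (2021).
13. J.-L. Colliot-Thélène, F. Xu, Brauer–Manin obstruction for integral points of homogeneous spaces and representation by integral quadratic forms, *Compos. Math.* 145 (2009).
14. P. Brunovský, A classification of linear controllable systems, *Kybernetika* 6 (1970).
15. E. Artin, J. Tate, *Class Field Theory*, Benjamin, 1968.
16. C. G. Latimer, C. C. MacDuffee, A correspondence between classes of ideals and classes of matrices, *Ann. of Math.* 34 (1933).
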